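# On the degree of polynomial scalarization of vector discrete problems of majority choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

For problems whose criteria take values in $\{0,1,\dots,K\}$, the least degree of polynomial transformations that allow the linear convolution to find every majority efficient solution is studied. If the polynomials increase on this scale and are fixed in advance, the least degree is shown to be $K/3+O(K^{1/3})$ with one polynomial per criterion, and of order $K/\sqrt r$ with $r\le K$ polynomials per criterion. A polynomial convolution that increases on the whole grid, whether additive or not, is shown to need degree of order $\sqrt K$ in the worst case.

## 1 Introduction

The linear convolution of criteria may miss efficient solutions of a discrete problem. A standard remedy is to raise the criteria to a large power first. For the Pareto set this was done by Burkard, Keiding, Krarup and Pruzan [1] and by Emelichev, Pashkevich and Yanushkevich [2,3]. For continuous problems, see Li [4] and the recent work of Neussel and Stein [5].

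Emelichev and Pashkevich [6] extended the method to majority choice and found an exponent that does not depend on the number $n$ of criteria. For integer criteria with values from $0$ to $K$, their exponent is about $K\ln 2$ in the worst case. The corresponding exponent for the Pareto set is about $K\ln n$.

If the original criteria are linear, the exponent is the degree of the resulting scalar objective. We ask how far this degree can be lowered when powers are replaced by arbitrary increasing polynomials. For majority choice with any $n\ge2$, the answers are as follows.

- With one polynomial per criterion, fixed in advance, the least degree is $K/3+O(K^{1/3})$. If the polynomial must also increase between the integers, it is $\frac12K\ln2+O(K^{1/3})$. In that class the exponent of [6] can be halved, and asymptotically no more (section 4).
- With $r\le K$ polynomials per criterion, fixed in advance, the least degree is of order $K/\sqrt r$ (section 5).
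- With an arbitrary polynomial in $n$ variables that increases on $\{0,\dots,K\}^n$, chosen anew for every problem and solution, the least worst-case degree is of order $\sqrt K$ (section 6).

Analogous results hold for the Pareto set with fixed $n$. We know of no earlier lower bounds for these classes of convolutions.

The closest earlier work on the analytic side concerns polynomials on a grid. A polynomial that is bounded on $\{0,\dots,K\}$ and makes a jump of comparable size has degree $\Omega(\sqrt K)$ (Ehlich and Zeller [7], Nisan and Szegedy [8]). Bernstein showed that monotonicity does not improve the order of the underlying Markov inequality (see [9]).

Our main tool, theorem 4, says that a polynomial of degree $d$ that is nonnegative and increasing on the grid doubles in only $O(d^2/K)$ steps of its middle third. For *consecutive* steps, such a bound follows from the inequality of Coppersmith and Rivlin [10], as in [11]. For scattered steps, estimates of Loomis type [12] give only $O(d)$.

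## 2 Basic concepts

Let $n\ge2$, $K\ge2$, $N_n=\{1,\dots,n\}$ and $Z_K=\{0,1,\dots,K\}$. A problem is a nonempty set $Y\subseteq Z_K^n$ of vector estimations, with all criteria minimized. For $z\in\mathbf R^n$, let $k^+(z)$ and $k^-(z)$ be the numbers of its positive and negative components. The Pareto set and the set of majority efficient solutions are

$$P^n(Y)=\{\hat y\in Y:\ \forall y\in Y\setminus\{\hat y\}\ \ (k^+(y-\hat y)\ge1)\},$$

$$M^n(Y)=\{\hat y\in Y:\ \forall y\in Y\ \ (k^+(y-\hat y)\ge k^-(y-\hat y))\}.$$

A function $F$ *finds* a solution $\hat y\in Y$ if $F(\hat y)=\min\{F(y):y\in Y\}$. As in [6], other minimizers are allowed.

Theorem 4 of [6] implies that every $\hat y\in M^n(Y)$ is found by $\sum_i\lambda_iy_i^\alpha$, with suitable $\lambda_i>0$, whenever

$$\alpha\ge\frac{\ln2}{\ln(K/(K-1))}=K\ln2+O(1).\tag{1}$$

Call a real polynomial $p$ *admissible* if

$$0=p(0)<p(1)<\dots<p(K).$$

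The condition $p(0)=0$ is only a normalization. An *$r$-system* consists of nonempty sets $\Phi_1,\dots,\Phi_n$, each containing at most $r$ admissible polynomials. Its *degree* is the largest degree of these polynomials. Its *convolutions* are the functions

$$F(y)=\sum_{i=1}^nf_i(y_i),\qquad f_i=\sum_{p\in\Phi_i}\lambda_{ip}\,p,\qquad \lambda_{ip}\ge0,\quad\sum_{p\in\Phi_i}\lambda_{ip}>0.\tag{2}$$

A system is *$M$-complete* if, for every $Y\subseteq Z_K^n$, every solution in $M^n(Y)$ is found by one of its convolutions. Replacing $M^n(Y)$ by $P^n(Y)$ defines a *$P$-complete* system. Thus an integer $\alpha$ satisfying (1) gives an $M$-complete $1$-system of degree $\alpha$.

## 3 Completeness criterion

For an admissible polynomial $p$ and a number $b\ge2$, put

$$E_b(p)=\{s\in N_{K-1}:\ p(s+1)\ge b\,p(s)\}.$$

Let $D_b(K,r)$ be the least $d$ such that $N_{K-1}$ is covered by the sets $E_b(p)$ of at most $r$ admissible polynomials of degree at most $d$. Define $D_b^*(K,r)$ in the same way, allowing only polynomials that are nondecreasing on the segment $[0,K]$. Large powers of $t$ show that both numbers are finite.

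**Theorem 1.** *The least degree of an $M$-complete $r$-system is $D_2(K,r)$. The least degree of a $P$-complete $r$-system is $D_n(K,r)$. For systems of polynomials nondecreasing on $[0,K]$, the same holds with $D^*$ in place of $D$.*

**Proof.** Put $b=2$ in the majority case and $b=n$ in the Pareto case.

Suppose that, for every $i$, the sets $E_b(p)$, $p\in\Phi_i$, cover $N_{K-1}$. We choose weights as in the proof of theorem 2 of [6]. Given $\hat y$ and $i$, put $s=\hat y_i$.

- If $0<s<K$, take $f_i=p/p(s)$, where $p\in\Phi_i$ and $s\in E_b(p)$.
- If $s=K$, take $f_i=p/p(K)$ with any $p\in\Phi_i$.
- If $s=0$, take $f_i=(b-1)p/p(1)$ with any $p\in\Phi_i$.

Then $f_i(y_i)-f_i(s)$ is at least $b-1$ for $y_i>s$, and at least $-1$ for $y_i<s$. Hence

$$F(y)-F(\hat y)\ge(b-1)k^+(y-\hat y)-k^-(y-\hat y).$$

In both cases the right side is nonnegative for all $y\in Y$, so the system is complete.

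Now suppose that, for every $i$, some $s_i\in N_{K-1}$ lies in none of the sets $E_b(p)$, $p\in\Phi_i$. Let $Y$ consist of

$$\hat y=(s_1,\dots,s_b,0,\dots,0)\quad\text{and}\quad y^{(i)}=(s_i+1)e_i,\ \ i\in N_b,$$

where $e_i$ is the $i$th unit vector. Then $\hat y\in M^n(Y)$ for $b=2$, and $\hat y\in P^n(Y)$ for $b=n$. Every convolution (2) satisfies

$$\sum_{i=1}^bF(y^{(i)})=\sum_{i=1}^bf_i(s_i+1)<b\sum_{i=1}^bf_i(s_i)=bF(\hat y),$$

so it does not find $\hat y$. Therefore, in a complete system, at least one of the sets $\Phi_i$ yields a covering of $N_{K-1}$. This proves theorem 1.

In [6], the transformation is common to all criteria but may depend on $Y$. The next example shows that the lower bounds for $D_2$ and $D_2^*$ apply in that setting too, provided there are enough criteria.

**Example 1.** Let $n=2(K-1)$ and

$$Y=\prod_{s=1}^{K-1}\{(s,s),\ (0,s+1),\ (s+1,0)\}.$$

Any two vectors of $Y$ tie in the majority comparison, so $M^n(Y)=Y$. Suppose that $\Phi_1=\dots=\Phi_n$ and that a convolution finds $(1,1,2,2,\dots,K-1,K-1)$. Compare this vector with the two vectors obtained by changing its $s$th block, and add the resulting inequalities. This gives $f_i(s+1)\ge2f_i(s)$ for $i=2s-1$ or $i=2s$. Hence the sets $E_2(p)$, $p\in\Phi_1$, cover $N_{K-1}$.

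## 4 One transformation of each criterion

Let $\mu$ be a positive measure on $\mathbf R$ with finite moments and more than $k$ points of support. Put

$$X_k(\mu)=\max\left\{\frac{\int tQ(t)^2\,d\mu}{\int Q(t)^2\,d\mu}:\ Q\ne0,\ \deg Q\le k\right\}.$$

This extremal problem goes back to Chebyshev (see [13]). Write the recurrence for the orthonormal polynomials of $\mu$ as

$$t\pi_j=\beta_{j+1}\pi_{j+1}+\alpha_j\pi_j+\beta_j\pi_{j-1},\qquad\beta_j>0.$$

**Lemma 1.** *For $1\le l\le k$,*

$$\min_{k-l\le j\le k}\alpha_j+2\cos\frac{\pi}{l+2}\,\min_{k-l<j\le k}\beta_j\ \le\ X_k(\mu)\ \le\ \max_{0\le j\le k}\alpha_j+2\max_{1\le j\le k}\beta_j.$$

Indeed, expansion of $Q$ in the basis $\pi_0,\dots,\pi_k$ shows that $X_k(\mu)$ is the largest eigenvalue of the tridiagonal matrix with entries $\alpha_j,\beta_j$. The upper bound is Gershgorin's. For the lower bound, use the test vector whose last $l+1$ components are $\sin\frac{\pi i}{l+2}$, $i\in N_{l+1}$, and whose other components vanish.

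We need the following classical recurrence coefficients [13,14].

*Meixner case.* Let $a\ge0$ be an integer and $0<c<1$. Let $\mu_{a,c}$ have mass $\binom tac^t$ at every integer $t\ge0$. Then

$$\alpha_j=\frac{a+j+c(j+1)}{1-c},\qquad\beta_j=\frac{\sqrt{cj(j+a)}}{1-c}.\tag{3}$$

In particular, lemma 1 gives

$$X_k(\mu_{0,c})\le\frac{1+\sqrt c}{1-\sqrt c}\,k+\frac c{1-c}.\tag{4}$$

*Laguerre case.* For $\nu_\kappa=e^{-\kappa t}dt$ on $[0,\infty)$, we have $\alpha_j=(2j+1)/\kappa$ and $\beta_j=j/\kappa$. Taking $l=\lceil k^{1/3}\rceil$ gives, for fixed $\kappa>0$,

$$X_k(\nu_\kappa)=4k/\kappa+O(k^{1/3}).\tag{5}$$

*Uniform cases.* For the counting measure on $Z_K$ and the Lebesgue measure on $[0,K]$, we have $\alpha_j=K/2$ and, respectively,

$$\beta_j^2=\frac{j^2((K+1)^2-j^2)}{4(4j^2-1)},\qquad\beta_j^2=\frac{j^2K^2}{4(4j^2-1)}.$$

In both cases $\beta_j\ge(K-j)/4$. Taking $l=k=m$ gives

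$$0\le K-X_m=O(K^{1/3})\qquad\text{for }m=\lceil K^{1/3}\rceil.\tag{6}$$

We also use Chebyshev's correlation inequality: two nondecreasing functions of a real variable have nonnegative covariance under any probability measure on a segment.

**Theorem 2.** *For fixed $b\ge2$,*

$$D_b(K,1)=\frac{b-1}{b+1}\,K+O(K^{1/3}).$$

**Proof.** *Upper bound.* Put $c=1/b$. For a large integer $d$, let

$$k=\left\lfloor\frac{c(d-1)}{1+c}\right\rfloor,\qquad a=d-1-2k\ge0,\qquad l=\lceil d^{1/3}\rceil.$$

For $k-l\le j\le k$ we have $j=\frac{cd}{1+c}+O(l)$ and $j+a=\frac d{1+c}+O(l)$. So, by (3),

$$\alpha_j=\frac{1+c^2}{1-c^2}\,d+O(l),\qquad\beta_j=\frac c{1-c^2}\,d+O(l).$$

Lemma 1 yields

$$X_k(\mu_{a,c})\ge\frac{1+c}{1-c}\,d-O(l+d/l^2)=\frac{b+1}{b-1}\,d-O(d^{1/3}).$$

We can therefore choose $d=\frac{b-1}{b+1}K+O(K^{1/3})$ so that $X_k(\mu_{a,c})>K$. Let $Q$ attain this maximum, and put

$$q_0(t)=(K-t)\binom taQ(t)^2.$$

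Then $\deg q_0\le d$, $q_0\ge0$ on $Z_K$, and $\sum_{j\ge0}c^jq_0(j)<0$. Adding a positive constant to $q_0$ gives a polynomial $q$ that is positive on $Z_K$ and satisfies $\sum_{j\ge0}c^jq(j)=0$. Define

$$p(t)=-\sum_{j\ge0}c^{j+1}q(t+j).$$

This is a polynomial of degree at most $d$, with $p(0)=0$ and $p(t+1)-bp(t)=q(t)$. Hence $p$ is admissible and $E_b(p)=N_{K-1}$.

*Lower bound.* Let $p$ be admissible of degree $d$, with $E_b(p)=N_{K-1}$. The function $v(j)=p(j)^2b^{-2j}$ is nondecreasing on $Z_K$. Take $m$ as in (6), and let $Q$ attain $X_m$ for the counting measure. The correlation inequality, with weights proportional to $Q(j)^2$, gives

$$\sum_{j=0}^K(j-X_m)\,v(j)Q(j)^2\ge0.$$

The terms with $j>K$ are nonnegative, so the sum can be extended to all $j\ge0$. Since $\deg(pQ)\le d+m$, this means that $X_{d+m}(\mu_{0,b^{-2}})\ge X_m$. By (4) and (6),

$$\frac{b+1}{b-1}(d+m)+1\ge K-O(K^{1/3}).$$

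This proves theorem 2.

**Theorem 3.** *For fixed $b\ge2$,*

$$D_b^*(K,1)=\frac{\ln b}2\,K+O(K^{1/3}).$$

**Proof.** Put $\kappa=\ln b$.

*Upper bound.* By (5), there is $k=\kappa K/4+O(K^{1/3})$ with $X_k(\nu_\kappa)>K$. Let $Q$ attain this maximum. For a suitable $\varepsilon>0$, the polynomial $q(t)=(K-t)Q(t)^2+\varepsilon$ has integral zero with respect to $\nu_\kappa$. Put

$$p(t)=-\int_0^\infty q(t+x)e^{-\kappa x}\,dx.$$

Then $\deg p\le2k+1$, $p(0)=0$, and $p'-\kappa p=q>0$ on $[0,K]$. Thus $p(t)b^{-t}$ strictly increases on this segment. Consequently $p$ strictly increases there as well, and $E_b(p)=N_{K-1}$.

*Lower bound.* Let $p$ attain $d=D_b^*(K,1)=O(K)$. For $0\le t\le t'\le K$ we have

$$p(t')\ge b^{\,t'-t-2}p(t).$$

For $t'-t\le2$ this follows from monotonicity. Otherwise, pass through the integers from $\lceil t\rceil$ to $\lfloor t'\rfloor$. Hence the functions $v(t)=p(t)^2b^{-2t}$ and $\bar v(t)=\max_{[0,t]}v$ satisfy $v\le\bar v\le b^4v$ on $[0,K]$.

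Let $Q$ attain $X_m$ in (6) for the Lebesgue measure, and put $\delta=K-X_m$. Since $\bar v$ is nondecreasing, the correlation inequality gives

$$\int_0^K(K-t)vQ^2dt\le\int_0^K(K-t)\bar vQ^2dt\le\delta\int_0^K\bar vQ^2dt\le b^4\delta\int_0^KvQ^2dt.$$

The inequality between the outer terms persists when both integrals are extended to $[0,\infty)$. Therefore

$$K-b^4\delta\le X_{d+m}(\nu_{2\kappa})=2(d+m)/\kappa+O(K^{1/3}).$$

This proves theorem 3.

**Corollary 1.** *The least degree of an $M$-complete $1$-system is $K/3+O(K^{1/3})$, uniformly in $n\ge2$. For polynomials nondecreasing on $[0,K]$, it is $\frac12K\ln2+O(K^{1/3})$. For $P$-complete $1$-systems with fixed $n$, the corresponding coefficients of $K$ are $\frac{n-1}{n+1}$ and $\frac12\ln n$.*

**Example 2.** Let $K=5$. The polynomial $t+\binom t2+3\binom t3$ takes the values $0,1,3,9,22,45$ on $Z_5$, so it gives an $M$-complete system. The power $t^3$ does not, since $5^3<2\cdot4^3$.

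## 5 Several transformations of each criterion

To treat $r>1$, we have to bound the number of doubling steps of a single polynomial, wherever these steps lie.

Let $h$ be a real polynomial of degree $d\ge1$ with zeros $\zeta_1,\dots,\zeta_d$. In this section and in the proof of theorem 6, $i$ is the imaginary unit. Put

$$\omega_k=\operatorname{Re}\zeta_k+i\max\{|\operatorname{Im}\zeta_k|,1\},\qquad G_h(z)=\sum_{k=1}^d\frac1{z-\omega_k}.$$

In the half-plane $\operatorname{Im}z<1$, the function $G_h$ is holomorphic and has positive imaginary part. Moreover,

$$|G_h(z)|\le d/|\operatorname{Im}z|\qquad\text{for }\operatorname{Im}z<0.\tag{7}$$

**Lemma 2.** *(a) If $j$ is an integer and $|h(j+1)|\ge\frac32|h(j)|$, then $|G_h|>1/100$ on $[j,j+1]$.*

*(b) If $h$ is admissible, then $\operatorname{Re}G_h\ge-14|G_h|^{3/2}$ on $[2,K-1]$.*

**Proof.** Consider a real $x$ with $\varepsilon=|G_h(x)|\le1/100$, and put $\rho_k=|x-\omega_k|$. Then

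$$\sum_k\rho_k^{-2}\le\operatorname{Im}G_h(x)\le\varepsilon,$$

so $\rho_k\ge10$ and $\sum_k\rho_k^{-3}\le\varepsilon^{3/2}$. Also $0\le\rho_k^2-|x-\zeta_k|^2\le1$. Hence, for real $t$ with $|t-x|\le2$,

$$|t-\zeta_k|\ge\rho_k-3\ge0.7\rho_k.$$

The function $u=\ln|h|$ is therefore smooth on $[x-2,x+2]$, where

$$|u''(t)|\le\sum_k|t-\zeta_k|^{-2}\le3\varepsilon,\qquad|u'''(t)|\le2\sum_k|t-\zeta_k|^{-3}\le6\varepsilon^{3/2}.$$

Furthermore,

$$|u'(x)-\operatorname{Re}G_h(x)|\le\sum_k|x-\operatorname{Re}\zeta_k|\,\frac{\rho_k^2-|x-\zeta_k|^2}{\rho_k^2|x-\zeta_k|^2}\le2\varepsilon^{3/2}.$$

Expand $u'$ at $x$ by Taylor's formula and integrate over a segment $[j,j+1]\subseteq[x-2,x+2]$. The remainder is at most $12\varepsilon^{3/2}$ in absolute value, so

$$\left|u(j+1)-u(j)-\operatorname{Re}G_h(x)-\left(j+\tfrac12-x\right)u''(x)\right|\le14\varepsilon^{3/2}.\tag{8}$$

If $x\in[j,j+1]$, then (8) gives $|u(j+1)-u(j)|<0.04<\ln\frac32$. This yields (a).

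The inequality in (b) is automatic where $|G_h|>1/100$. At any other point $x\in[2,K-1]$, let $j$ be a nearest integer and apply (8) to $[j-1,j]$ and $[j,j+1]$. Both increments of $u$ are nonnegative. The coefficients of $u''(x)$ are $j-\frac12-x\le0$ and $j+\frac12-x\ge0$. A convex combination of the two estimates eliminates $u''(x)$ and gives $\operatorname{Re}G_h(x)\ge-14\varepsilon^{3/2}$. This proves lemma 2.

**Theorem 4.** *There is an absolute constant $C$ such that every admissible polynomial $p$ of degree $d$ satisfies*

$$|E_2(p)\cap[K/3,\,2K/3]|\le Cd^2/K.$$

As in the classical proofs of weak-type inequalities for conjugate functions, we compose $G_p$ with a test function. By lemma 2(b), the small values of $G_p$ lie almost in a quadrant. This allows a test function that vanishes to the second order at the origin, which is the source of $d^2$.

**Proof.** We may assume $K\ge12$. For $\operatorname{Im}w>0$, using the principal branch, put

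$$V(w)=(14+w^{-1/2})^4,\qquad\Psi(w)=\frac1{V(w)-i}.$$

Since $\operatorname{Re}w^{-1/2}>0$, we have $|V(w)|\ge\max\{14^4,|w|^{-2}\}$. Thus $\Psi$ is holomorphic in the upper half-plane, and

$$|\Psi(w)|\le2|w|^2.\tag{9}$$

Suppose that $w=|w|e^{i\theta}$, $0<\theta<\pi$, satisfies $\operatorname{Re}w\ge-14|w|^{3/2}$. Then

$$\sin\tfrac\theta2-\cos\tfrac\theta2\le14|w|^{1/2}.$$

Indeed, the left side is nonpositive for $\theta\le\pi/2$. For $\theta>\pi/2$, it is at most $\sin^2\frac\theta2-\cos^2\frac\theta2=-\cos\theta$.

This inequality says that the argument of $14+w^{-1/2}$ lies in $[-\pi/4,0]$. Hence $\operatorname{Im}V(w)\le0$, and

$$\operatorname{Im}\Psi(w)=\frac{1-\operatorname{Im}V(w)}{|V(w)-i|^2}\ge\frac1{|V(w)-i|^2}>0.$$

If also $|w|\ge1/100$, then $|V(w)|\le24^4$, so $\operatorname{Im}\Psi(w)\ge c_0=(24^4+1)^{-2}$.

Consider

$$I=\int_2^{K-1}(z-2)^2(K-1-z)^2\,\Psi(G_p(z))\,dz.$$

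By lemma 2(b), the integrand has nonnegative imaginary part on $[2,K-1]$. Let $S=E_2(p)\cap[K/3,2K/3]$. For $s\in S$ and $z\in[s,s+1]$, both $z-2$ and $K-1-z$ are at least $K/6$. Lemma 2(a) now gives

$$\operatorname{Im}I\ge c_0(K/6)^4|S|.$$

By Cauchy's theorem, the path of integration can be replaced by the lower semicircle with diameter $[2,K-1]$. On this semicircle,

$$|z-2|\,|K-1-z|=(K-3)|\operatorname{Im}z|.$$

By (7) and (9), the integrand there has modulus at most $2K^2d^2$. Thus $|I|\le\pi K^3d^2$, and $|S|\le6^4\pi c_0^{-1}d^2/K$. This proves theorem 4.

**Theorem 5.** *There is an absolute constant $c_1>0$ such that, for $b\ge2$ and $1\le r\le K$,*

$$c_1\frac K{\sqrt r}\le D_b(K,r)\le D_b^*(K,r)\le9\lceil\ln b\rceil\frac K{\sqrt r}.$$

**Proof.** *Lower bound.* For $K\ge12$, the segment $[K/3,2K/3]$ contains at least $K/4$ integers. Since $E_b(p)\subseteq E_2(p)$, theorem 4 gives $rC\,D_b(K,r)^2/K\ge K/4$. For $K<12$, it suffices to note that $D_b(K,r)\ge1$.

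*Upper bound.* Put $l=\lceil K/r\rceil$ and $k=\lceil\sqrt{K/l}\,\rceil$. Cover $N_{K-1}$ by at most $r$ blocks $\{a,\dots,a+l-1\}$ with $1\le a<K$. For each block, we integrate the square of a Legendre kernel, as is usual in extremal problems for monotone polynomials (cf. [9]).

Let $\mathcal L_j$ be the Legendre polynomials, normalized by $\mathcal L_j(1)=1$. Put

$$Q(t)=\sum_{j=0}^{k-1}(2j+1)\mathcal L_j(2t/a-1),\qquad\psi(t)=\int_0^tQ(x)^2dx.$$

Then $Q(a)=k^2$, and orthogonality gives $\psi(a)=ak^2$. On $[a,\infty)$ the polynomial $Q$ is positive and nondecreasing. So, for $a\le t\le a+l$,

$$\psi(t)\le ak^2+lQ(t)^2\le(a/k^2+l)Q(t)^2\le2l\,\psi'(t).$$

The polynomial $p=\psi^{2l\lceil\ln b\rceil}$ vanishes at $0$ and strictly increases on $[0,\infty)$. It satisfies $p'/p\ge\ln b$ on $[a,a+l]$, so $p(s+1)\ge bp(s)$ for every $s$ in the block. Finally, $l\le K$ and $l\le2K/r$, whence

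$$\frac{\deg p}{\lceil\ln b\rceil}=2l(2k-1)\le6\sqrt{Kl}\le\frac{9K}{\sqrt r}.$$

This proves theorem 5.

**Corollary 2.** *For $1\le r\le K$, the least degree of an $M$-complete $r$-system is $\Theta(K/\sqrt r)$, with constants independent of $n$, $K$ and $r$. For fixed $n$, the same order holds for $P$-complete systems.*

## 6 Convolutions adapted to a given problem

The linear growth found in section 4 persists when there are only two criteria and each has its own transformation, chosen with full knowledge of $Y$.

**Theorem 6.** *Let $K\ge3$, $m=\lfloor K/3\rfloor$, and*

$$Y=\{(3k,3l):k+l=m\}\cup\{(3k+2,3l+2):k+l=m-1\},$$

*where $k,l$ are nonnegative integers. Then $M^2(Y)=Y$. Every $1$-system whose convolutions find all solutions in $Y$ has degree at least $m/(800\pi)$.*

**Proof.** When the points of $Y$ are ordered by the first coordinate, the second coordinate strictly decreases. Hence $M^2(Y)=Y$.

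Compare $(3k+2,3l+2)$ with $(3k+3,3l)$ and $(3k,3l+3)$, and add the two optimality inequalities. It follows that

$$p(3j+3)+p(3j)\ge2p(3j+2)$$

holds either for the first polynomial with $j=k$, or for the second with $j=l$. Thus one of them, say $p$, satisfies this inequality for at least $m/2$ values of $j$.

The polynomial $h(t)=p(t+1)-p(t)$ is positive on $Z_{K-1}$. For each of these values of $j$,

$$h(3j+2)\ge h(3j+1)+h(3j).$$

So at least one of the ratios $h(3j+1)/h(3j)$ and $h(3j+2)/h(3j+1)$ is at least $3/2$. In particular, $h$ is nonconstant. By lemma 2(a), $|G_h|>1/100$ on a subset of $\mathbf R$ of measure at least $m/2$.

The function $H=G_h/(1-100iG_h)$ is holomorphic for $\operatorname{Im}z<1$ and equals $(\deg h)/z+O(|z|^{-2})$ at infinity. Integration over large lower semicircles gives

$$\int_{\mathbf R}\operatorname{Im}H(x)\,dx=\pi\deg h.$$

On the other hand,

$$\operatorname{Im}H=\frac{\operatorname{Im}G_h+100|G_h|^2}{|1-100iG_h|^2}$$

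is positive on $\mathbf R$, and is at least $1/400$ where $|G_h|\ge1/100$. Hence $\pi\deg h\ge m/800$. This proves theorem 6.

We now drop additivity. Call a function $F$ *increasing on $Z_K^n$* if $F(y)<F(y')$ whenever $y,y'\in Z_K^n$, $y\le y'$ and $y\ne y'$. These are exactly the functions whose minimizers on every $Y\subseteq Z_K^n$ belong to $P^n(Y)$.

**Theorem 7.** *(a) For every $Y\subseteq Z_K^n$, every solution in $M^n(Y)$ is found by a polynomial of degree at most $9\sqrt K$ that is increasing on $Z_K^n$.*

*(b) For all $n\ge2$ and $K\ge5$, there are a five-element set $Y\subseteq Z_K^n$ and a solution $\hat y\in M^n(Y)$ such that every polynomial that is increasing on $Z_K^n$ and finds $\hat y$ has degree greater than $\sqrt{K-4}/13$.*

We use two classical inequalities [15]. If $\deg\varphi\le d$ and $|\varphi|\le B$ on $[-m,0]$, then

$$|\varphi'(t)|\le2d^2B/m\qquad(-m\le t\le0),\tag{10}$$

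$$|\varphi(t)|\le B\,T_d(1+2t/m)\le Be^{2d\sqrt{t/m}}\qquad(t\ge0),\tag{11}$$

where $T_d$ is the Chebyshev polynomial. The passage from integers to a segment below is due to Ehlich and Zeller [7]. The use of squares as nodes is borrowed from Špalek [16].

**Proof.** Part (a) follows from theorems 1 and 5 with $r=K$.

For (b) it suffices to take $n=2$, since further coordinates can be set to zero. Put $m=\lfloor(K-1)/2\rfloor\ge2$ and

$$Y=\{(0,K),\ (1,m+1),\ (m,m),\ (m+1,1),\ (K,0)\}.$$

Then $M^2(Y)=Y$. Let an increasing polynomial $F$ of degree $d$ find $\hat y=(m,m)$. Define

$$f(x_1,x_2)=\frac{F(m+1+x_1,\,m+1+x_2)-F(m+1,m+1)}{F(m+1,m+1)-F(m,m)}.$$

This polynomial is increasing on the integer points of $[-m,m]^2$, and

$$f(0,0)=0,\qquad f(-1,-1)=-1,\qquad f(-m,0)\ge-1,\qquad f(0,-m)\ge-1.$$

Put $L=\lfloor(m-1)/d^2\rfloor$. We show that $L\le83$, and may assume $L\ge2$.

First consider the axes. Let $\varphi(t)$ be $f(t,0)$ or $f(0,t)$, and let $B=\max_{[-m,0]}|\varphi|$. At the integers of $[-m,0]$ we have $|\varphi|\le1$. So (10) gives $B\le1+B/L$, and hence $B\le2$. By (10) and (11),

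$$\varphi(-2)\ge-8/L,\qquad\varphi(t)\le2e^{2\sqrt{t/L}}\quad(t\ge0).\tag{12}$$

Next consider the line $x_1+x_2=-2$. For integers $1\le t\le m-1$, monotonicity gives

$$-1\le f(0,-m)\le f(t-1,-t-1)\le f(t-1,0)\le2e^{2\sqrt{t/L}}.$$

The same holds with the variables exchanged. Therefore the polynomial

$$g(z)=1+f(Lz-1,\,-Lz-1)$$

has degree at most $d$ and satisfies

$$g(0)=0,\qquad0\le g(\pm j^2)\le3e^{2j}\quad(j\in N_d).$$

By (12), it also satisfies $g(1/L)=1+f(0,-2)\ge1-8/L$.

Interpolate $g$ at the nodes $0,\pm1^2,\dots,\pm d^2$. The Lagrange polynomial of the node $\pm j^2$ is

$$\ell_{\pm j}(z)=\frac{z(z\pm j^2)}{2j^4}\prod_{k\in N_d\setminus\{j\}}\frac{1-z^2/k^4}{1-j^4/k^4}.$$

The factors $1-j^4/k^4$ with $k>d$ lie in $(0,1)$. So Euler's products for $\sin$ and $\sinh$ give

$$\prod_{k\in N_d\setminus\{j\}}\left|1-\frac{j^4}{k^4}\right|\ge\prod_{k\ge1,\ k\ne j}\left|1-\frac{j^2}{k^2}\right|\left(1+\frac{j^2}{k^2}\right)=\frac12\cdot\frac{\sinh\pi j}{2\pi j}.$$

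Hence $|\ell_{\pm j}(z)|\le4\pi z/(j\sinh\pi j)$ for $0\le z\le1$. Using $\sinh\pi j\ge0.49e^{\pi j}$, we obtain

$$1-\frac8L\le g(1/L)\le\frac{24\pi}L\sum_{j\ge1}\frac{e^{2j}}{j\sinh\pi j}\le\frac{24\pi}L\cdot\frac{-\ln(1-e^{2-\pi})}{0.49}<\frac{24\pi}L.$$

Thus $L<8+24\pi<84$. It follows that $d^2>(m-1)/84\ge(K-4)/168$. This proves theorem 7.

**Remark 1.** Part (b) uses monotonicity beyond the point $(m+1,m+1)$. For small $\varepsilon>0$, the quadratic polynomial

$$\varepsilon(y_1+y_2)-(m+1-y_1)(m+1-y_2)$$

finds $(m,m)$ and is increasing on $Z_{m+1}^2$, although not on $Z_K^2$.

**Remark 2.** The convolutions in part (a) are additive. Thus, among polynomials increasing on $Z_K^n$, products of different criteria can lower the worst-case degree by at most a constant factor. The best constants in theorems 4–7 are not determined here, nor is the exact dependence of $D_n(K,r)$ on a growing $n$.
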